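\documentclass[superscriptaddress]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}

\begin{document}

\title{The theoretical capacity of local source coders\\ for biased sources at small distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A source coder is $K$-local if each letter is decoded, by an arbitrary function, from $K$ compressed bits at fixed positions. We determine how fast the best such coders approach the Shannon bound at small Hamming distortion. For every memoryless source on a finite alphabet, except the uniform sources on $2^j$ letters, and for almost every sufficiently small distortion, the gap in rate is $4^{-K}$ up to factors polynomial in $K$. The same law governs exact storage at finite length. Storing all words of $M$ ternary symbols with $r$ redundant bits, for $C\log M\le r\le M/4$, takes $\frac12\log_2(M/r)+O(\log\log(M/r))$ non-adaptive bit probes per symbol. No restriction is placed on the running time of the encoder.
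\end{abstract}

\maketitle

\section{Introduction}

A local source coder compresses a word $(x_1,\ldots,x_M)$ into $N$ bits $y=(y_1,\ldots,y_N)$ and reconstructs each letter from at most $K$ of them:
\begin{equation}
 \hat x_a=f_a(y_{i^a_1},\ldots,y_{i^a_K}),\qquad a=1,\ldots,M .
\end{equation}
We call such a decoder \emph{$K$-local}. The positions $i^a_j$ are fixed in advance and form a Tanner graph. The functions $f_a$ are arbitrary. The encoder picks the $y$ whose reconstruction is closest to the source word, and the distortion is the expected fraction of wrong letters.

The Parity Source Coder is the case where the graph is random and each $f_a$ is a parity. Ciliberti and M\'ezard~\cite{CM} predicted by the cavity method that, on an unbiased binary source, its distance from the Shannon bound decays as $e^{-K\Delta}$ up to a power of $K$, with $\ln2\le\Delta\le1$. They also suggested that the absence of bias is not essential. We ask for the best exponent $\Delta$ over all graphs and all gates when the source is biased. At small distortion the answer is generically $\Delta=\ln4$, whatever the source. It is set by the precision with which $K$ bits can represent a probability.

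Let the letters be independent with law $P$ on an alphabet of $A\ge2$ letters, with smallest probability $P_{\min}>0$. Logarithms and entropies are in base $2$, and $H_2$ is the binary entropy. For $0\le D<(A-1)P_{\min}$, the Shannon bound and the optimal law of the reconstructed letters are~\cite{Berger}
\begin{equation}
 R(D)=H(P)-H_2(D)-D\log(A-1),\qquad
 Q_D(x)=\frac1A+\frac{P(x)-1/A}{\tau},\qquad \tau=1-\frac{AD}{A-1}.
 \label{eq:shannon}
\end{equation}
Let $R_K(D)$ be the infimum of $\lim N/M$ over sequences of $K$-local coders with $M\to\infty$ and distortion at most $D+o(1)$. We study the gap $G_K(D)=R_K(D)-R(D)$. Write $\|t\|_k$ for the distance from a real number $t$ to $2^{-k}\mathbb Z$, and set
\[
 \delta_K(D)=\max_x\|Q_D(x)\|_K .
\]
A law is \emph{dyadic} if all its probabilities lie in $2^{-k}\mathbb Z$ for some $k$.

\begin{theorem}\label{th:gap}
(a) For all $K\ge1$ and $0\le D<(A-1)P_{\min}$,
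\[
 G_K(D)\ge\frac{\tau^2\,\delta_K(D)^2}{100K}.
\]
(b) For every $\Lambda>0$ there is $D_0=D_0(P,\Lambda)>0$ with the following property. For each $D\in[0,D_0]$ there is $C$ such that
\[
 G_K(D)\le C\,4^{-K}+e^{-\Lambda K}\qquad\text{for all }K\ge C .
\]
If $Q_D$ is dyadic, the term $C\,4^{-K}$ can be omitted.
\end{theorem}

A non-dyadic rational $t$ with denominator $b$ has $\|t\|_K\ge2^{-K}/b$. By the Borel--Cantelli lemma, almost every $t$ has $\|t\|_K\ge2^{-K}/K^2$ for large $K$. If $P$ is not uniform, some $Q_D(x)$ has nonzero derivative in $D$, and if $P$ is uniform then $Q_D=1/A$. This gives the exponent.

\begin{corollary}
Suppose that $P$ is not the uniform law on $2^j$ letters for any $j$. There is $D_0>0$ such that, for almost every $D\in[0,D_0]$,
\begin{equation}
 \Delta\equiv\lim_{K\to\infty}-\frac1K\ln G_K(D)=\ln4 .
\end{equation}
If $D\le D_0$ and some $Q_D(x)$ is a non-dyadic rational, then $c\,4^{-K}/K\le G_K(D)\le C\,4^{-K}$ for large $K$, with constants $c,C>0$.
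\end{corollary}

The excluded sources behave differently. For unbiased bits, Theorem~\ref{th:gap}(b) gives arbitrarily large exponents as $D\to0$. Thus any bias, however small, lowers the optimal exponent to $\ln4$ at almost every small distortion.

At $D=0$ the law also holds at finite length, with no errors, and for $K$ growing with $M$.

\begin{theorem}\label{th:finite}
There is $C=C(P)$ such that, for all $M\ge2$ and $K\ge C$, some $K$-local decoder with
\begin{equation}
 N\le MH(P)+K^C4^{-K}M+C\log M
 \label{eq:finite}
\end{equation}
reproduces exactly every word of probability at least $2^{-MH(P)}$. If $P$ is dyadic, the middle term can be omitted. Conversely, if the numbers $MP(x)$ are integers, every $K$-local decoder that reproduces all words with these letter counts has
\[
 N\ge MH(P)+\frac{M\delta_K(0)^2}{100K}-2A\log(M+1).
\]
\end{theorem}

\begin{corollary}
Consider storing all words of $M$ ternary symbols, or all subsets of size $M/3$ of $M$ points, with at most $r$ bits more than the logarithm of their number. There is an absolute constant $C$ such that, for $C\log M\le r\le M/4$, the least possible locality is
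\[
 K=\tfrac12\log(M/r)+O\big(\log\log(M/r)\big).
\]
\end{corollary}

For parity decoders and unbiased sources, rigorous upper bounds were obtained by the second moment method~\cite{MW}, and lower bounds in~\cite{DWR,KU}. General local decoders were studied in~\cite{MHMP,MCW}. Mazumdar, Chandar and Wornell~\cite{MCW} found the order $K\sim\log(1/\eps)$ for a gap $\eps$ in a class of lossy problems. For lossless coding they proved $K=\Omega(\log(1/\eps))$ for non-dyadic sources, against an upper bound $O(\eps^{-1}\log(1/\eps))$.

The two problems of Corollary~2 are those of Viola~\cite{Viola}. He proved a redundancy of at least $M/2^{O(K)}-\log M$, even for adaptive probes. For ternary words, redundancy $M/2^{\Omega(K)}$ follows from~\cite{Pat,DPT}. These results leave the exponent undetermined, and we find it for non-adaptive probes. For sets of dyadic density, such as $1/4$, Theorem~\ref{th:finite} gives redundancy $O(\log M)$ at constant $K$. This order is optimal by~\cite{Viola2,KOW}.

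Section~II proves the lower bounds. Section~III proves Theorem~\ref{th:gap}(b), and Section~IV proves (\ref{eq:finite}).

\section{The lower bound}

If the compressed bits were independent and uniform, each output probability would lie in $2^{-K}\mathbb Z$. This observation, together with conditioning on the most frequently read bits, underlies Viola's bound~\cite{Viola}. To obtain the sharp exponent we follow the rounding error one bit at a time. A bit can increase this error only if it is both biased and informative about the output.

\begin{lemma}\label{lem:round}
Let $Y_1,\ldots,Y_k$ be bits with any joint law, and let $F$ be an integer-valued function of them. Put $\mu_i=\E[F\,|\,Y_1,\ldots,Y_i]$ and $b_i=|2\Pr(Y_i=1\,|\,Y_1,\ldots,Y_{i-1})-1|$. Then
\[
 \|\mu_0\|_k\le4\sum_{i=1}^k\E\big[b_i\,|\mu_i-\mu_{i-1}|\big].
\]
\end{lemma}

\begin{proof}
Put $e_i=\|\mu_i\|_{k-i}$, so that $e_k=0$. It suffices to show that, conditionally on the first $i-1$ bits,
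\[
 e_{i-1}\le\E e_i+4b_i\,\E|\mu_i-\mu_{i-1}| .
\]
This is clear if $b_i=1$. Otherwise $\mu_i$ takes two values at some distance $u$, with probabilities $(1\pm b_i)/2$. The two values of $e_i$ differ by at most $u$.

Round both values of $\mu_i$ to $2^{-(k-i)}\mathbb Z$. The two rounded values and their midpoint lie in $2^{-(k-i+1)}\mathbb Z$. Comparing $\mu_{i-1}$ with this midpoint gives $e_{i-1}\le\E e_i+b_iu$. Comparing it with the rounding of the likelier value gives $e_{i-1}\le\E e_i+(1-b_i)u$. Finally,
\[
 \min(b_i,1-b_i)\,u\le2b_i(1-b_i^2)\,u=4b_i\,\E|\mu_i-\mu_{i-1}| .\qedhere
\]
\end{proof}

Biasing a bit of large degree costs little per output. But such bits are few, so on average they say little about each source letter. The next proof shows that these two effects balance at every degree.

\begin{proposition}\label{prop:lower}
Let $X$ be a random word whose letters all have law $P$, and put $\Gamma=MH(P)-H(X)$. If a $K$-local coder has distortion at most $D<(A-1)P_{\min}$ on $X$, then
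\[
 r\equiv N-MR(D)+2\Gamma\ge\frac{\tau^2M\delta_K(D)^2}{100K}.
\]
\end{proposition}

\begin{proof}
Let $Y$ be the compressed word and $\hat X$ its reconstruction. The channel $W(x|\hat x)=\tau\mathbf 1\{x=\hat x\}+D/(A-1)$ maps $Q_D$ to $P$. Let $\mathcal E$ be the expected relative entropy of the law of $X$ given $Y$ with respect to $\prod_aW(\cdot|\hat X_a)$. The distortion bound gives
\[
 H(X|Y)+\mathcal E=-\sum_a\E\log W(X_a|\hat X_a)\le M\big(H(P)-R(D)\big).
\]
Since $H(Y)\ge H(X)-H(X|Y)$, we obtain
\begin{equation}
 \big(N-H(Y)\big)+\mathcal E+\Gamma\le r ,
 \label{eq:budget}
\end{equation}
and the three terms are nonnegative. From here on we use $r$ only through (\ref{eq:budget}), so by a limit we may assume $r>0$.

Fix a letter $x$ that attains $\delta_K(D)$. Put $q=Q_D(x)$ and $F_a=\mathbf 1\{\hat X_a=x\}$. For any set $B$ of bit positions,
\[
 \tau\big(\E[F_a|Y_B]-q\big)=\big(\Pr(X_a=x|Y_B)-P(x)\big)
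 +\E\big[W(x|\hat X_a)-\Pr(X_a=x|Y)\,\big|\,Y_B\big].
\]
Apply Pinsker's inequality to both terms. For the first, $\sum_aI(X_a;Y_B)\le|B|+\Gamma$. For the second, the relative entropies of the single letters sum to at most $\mathcal E$, because the reference law is a product. Therefore
\begin{equation}
 \tau^2\sum_a\E\big(\E[F_a|Y_B]-q\big)^2\le|B|+\Gamma+\mathcal E\le|B|+r .
 \label{eq:info}
\end{equation}

Let $L_i$ be the number of outputs that read bit $i$, and number the bits so that $L_1\ge L_2\ge\cdots$. Put $B_L=\{i:L_i\ge L\}$, $L_*=\lfloor KM/r\rfloor$ and $B_*=B_{L_*+1}$. Then $|B_*|\le r$.

For each output $a$, first reveal $Y_{B_*}$, and then reveal the other bits read by $a$ in increasing order. Let $\mu_{a,0}=\E[F_a|Y_{B_*}]$. When bit $i$ is revealed, let $b_{a,i}$ be its conditional bias and $\xi_{a,i}$ the change in the conditional mean of $F_a$. Sums over $(a,i)$ below run over these steps. Lemma~\ref{lem:round}, applied conditionally on $Y_{B_*}$, gives
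\begin{equation}
 M\delta_K(D)\le\sum_a\E|\mu_{a,0}-q|+4\sum_{a,i}\E\big[b_{a,i}|\xi_{a,i}|\big].
 \label{eq:sum}
\end{equation}
By (\ref{eq:info}), the first sum is at most $\sqrt{2rM}/\tau$.

Pinsker's inequality and the fact that conditioning reduces entropy give $\E b_{a,i}^2\le2\big(1-H(Y_i|Y_1,\ldots,Y_{i-1})\big)$. Hence
\begin{equation}
 \sum_{a,i}\frac{\E b_{a,i}^2}{L_i}\le2\big(N-H(Y)\big)\le2r .
 \label{eq:bias}
\end{equation}
For $1\le L\le L_*$, the bits of $B_L$ are revealed before the others. Orthogonality of martingale increments, Jensen's inequality and (\ref{eq:info}) then give $\tau^2\sum_{a,\,i\in B_L}\E\xi_{a,i}^2\le|B_L|+r$. Summing over $L$,
\begin{equation}
 \tau^2\sum_{a,i}L_i\,\E\xi_{a,i}^2\le KM+rL_*\le2KM .
 \label{eq:incr}
\end{equation}
Insert (\ref{eq:bias}) and (\ref{eq:incr}) in (\ref{eq:sum}) by Cauchy--Schwarz. The result is
\[
 \tau M\delta_K(D)\le\sqrt{2rM}+8\sqrt{KrM}\le10\sqrt{KrM}.\qedhere
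\]
\end{proof}

For independent letters $\Gamma=0$, and Theorem~\ref{th:gap}(a) follows because $R$, $\tau$ and $\delta_K$ are continuous in $D$. The case $\Gamma=0$ also gives the lower bound for ternary words in Corollary~2. For the converse in Theorem~\ref{th:finite}, take $X$ uniform among the words with the given letter counts, so that $\Gamma\le A\log(M+1)$.

\section{Reaching the Shannon bound}

The decoder for Theorem~\ref{th:gap}(b) computes parities and passes them through a table that produces the required bias, as in~\cite{Gallager,GV}. The new point is that the same input bits do two jobs. They supply the digits that the table needs, and they separate neighbouring codewords, in the spirit of locked constraint satisfaction problems~\cite{ZM}.

Take $D_0$ so small that $Q_D\ge P_{\min}/2$ for $D\le D_0$, and choose $m$ with $(1-P_{\min}/2)^m\le1/8$. Cut the source word into $n$ blocks of $m$ letters. From now on $x_a$ denotes the $a$-th block, and $P^m$, $Q_D^m$ are the product laws on blocks. Every block has $Q_D^m$-probability at most $1/8$. In particular $mH(P)\ge3$, and after decreasing $D_0$ we have $mR(D)\ge2$. Put
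\[
 q_0=\tfrac12(P_{\min}/2)^m,\qquad \nu=2m\log A .
\]

\emph{The table.} Partition $[0,1)$ into half-open intervals of lengths $Q_D^m(x)$, one for each block $x$. Fix an offset $\zeta\in[0,2^{-k})$. For $z\in\F^k$, let $g(z)$ be the block whose interval contains $\zeta+\sum_jz_j2^{-j}$. Let $\tilde Q$ be the law of $g(z)$ for uniform $z$. The following properties are immediate.
\begin{enumerate}
\item[(i)] $|\tilde Q-Q_D^m|\le2^{-k}$, so $\tilde Q\ge q_0$ for large $k$. If $Q_D$ is dyadic and $k$ is large, then $\tilde Q=Q_D^m$.
\item[(ii)] If $z_1\ne z_1'$ and $z_2=z_2'$, then $g(z)\ne g(z')$, because the two points are more than $1/4$ apart.
\item[(iii)] The first $s$ digits of $z$ determine $g(z)$, except for a fraction at most $A^m2^{-s}$ of their values.
\end{enumerate}

Let $d_H$ be the Hamming distance between blocks. For $D>0$ define
\begin{equation}
 \Psi=\max_{\theta>0}\Big[mD\log\theta-\sum_xP^m(x)\log\sum_{\hat x}\tilde Q(\hat x)\,\theta^{d_H(x,\hat x)}\Big],
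\end{equation}
and let $\theta$ denote the maximizer. The bracket has a strictly negative second derivative in $\log\theta$. At $\tilde Q=Q_D^m$ the maximizer is $\theta_0=D/((A-1)(1-D))$. There the inner sum equals $P^m(x)(1-D)^{-m}$, the maximum equals $mR(D)$, and the partial derivatives in the $\tilde Q(\hat x)$ are all equal. By the implicit function theorem, $\theta\to\theta_0$ as $k\to\infty$, and
\begin{equation}
 \Psi=mR(D)+O(4^{-k}).
 \label{eq:psi}
\end{equation}
For $D=0$ put $\theta=0$, with $0^0=1$, and $\Psi=-\sum_xP^m(x)\log\tilde Q(x)$. Then (\ref{eq:psi}) holds again. In the dyadic case its error term vanishes for large $k$.

\emph{The decoder.} We use constants $\eps,\eta>0$, an integer $s\ge2$ and an even integer $\ell$. They will be chosen in this order, and then $K$ will be taken large.

Each block has a gate with $K$ input slots. These consist of $s$ groups of $\ell$ slots and further slots $r_0,\ldots,r_{k-s}$, so $k=K-O(1)$. The gate computes $k$ parities. For $j\le s$, digit $j$ is the parity of group $j$. For $1\le j\le k-s$, digit $s+j$ is $r_0+r_j$. To digit $1$ we also add all the slots $r_j$, leaving one out if needed to make their number even. The $k$ parities are linearly independent and have even weight. Adding a uniform random shift gives $z_a\in\F^k$, and the gate outputs $g(z_a)$. The shifts of different gates are independent.

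Set $N=\lceil n(\Psi+e^{-\Lambda K})\rceil$, so that $n\le N\le\nu n$ for large $K$ and $n$. Give each variable $d$ or $d+1$ of the $nK$ slots, where $d=\lfloor nK/N\rfloor$, by a uniformly random matching. Choose $\eps$ so that
\begin{equation}
 (e\eps)^{1/\nu}\le e^{-2\Lambda}.
 \label{eq:eps}
\end{equation}

\emph{First moment.} Fix a source word whose block frequencies are within $n^{-1/3}$ of $P^m$. Put $w_a(z)=\theta^{d_H(x_a,g(z))}\le1$. Its mean $\bar w_a$ over uniform $z$ is at least $q_0$. Let $T=\sum_ad_H(x_a,g(z_a))$.

If the $z_a$ are drawn independently with densities $w_a/\bar w_a$, then $T$ has mean $nmD+o(n)$ and variance $O(n)$. So some integer $t=nmD+o(n)$ has probability at least $c/\sqrt n$ under this law. For $D=0$ we have $t=0$. Let $Z$ be the number of $y$ for which the decoder gives $T=t$. Undoing the change of measure,
\begin{equation}
 \E Z\ge\frac c{\sqrt n}\,2^Np_0,\qquad p_0\equiv\theta^{-t}\prod_a\bar w_a=2^{-n\Psi+o(n)}.
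 \label{eq:first}
\end{equation}

\emph{Second moment.} Consider two words $y$ and $y+v$, and let $u_a$ be the difference between their digits at gate $a$. Given the graph, the probability that both count in $Z$ is at most each of
\begin{equation}
 p_0\prod_a\beta_a,\quad\beta_a=\frac{\E_z\sqrt{w_a(z)w_a(z+u_a)}}{\bar w_a},
 \qquad\text{and}\qquad
 p_0^2\prod_a\rho_a,\quad\rho_a=\frac{\E_z\,w_a(z)w_a(z+u_a)}{\bar w_a^2}.
 \label{eq:pair}
\end{equation}
Always $\beta_a\le1$. Call $u_a$ \emph{locking} if its first two digits are $1,0$. In that case (ii) gives $\beta_a\le\sqrt\theta/q_0$. This is at most $\eps/4$ once $D_0$ is small and $K$ is large.

Suppose that $v$ flips $F=\omega nK$ slots. They form a uniformly random set of size $F$. Any nonnegative function of this set has mean at most $nK+1$ times its mean when the slots are flipped independently with probability $\omega$. Replacing $v$ by its complement changes $\omega$ to $1-\omega$ and leaves all $u_a$ unchanged. It is therefore enough to treat three ranges.

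First let $0<\omega\le\eps^2/(2K)$. For all but $s\ell+1$ slots of a gate, flipping that slot alone is locking. Give a pattern of $j$ flipped slots the weight $\lambda^j$, times $\eps/4$ if it is locking. For large $K$ and $K\lambda\le1$, the total weight at one gate is at most $1+\eps K\lambda/2+(K\lambda)^2$. Taking $\lambda=\omega/\eps$ and using $\binom{nK}{F}\ge\omega^{-F}$, we get
\[
 \E\prod_a\beta_a\le\Big(\frac\omega\lambda\Big)^F\Big(1+\frac{\eps K\lambda}2+(K\lambda)^2\Big)^n\le(e\eps)^F\le(e\eps)^{d|v|}.
\]
The sum over these $v$, together with $v=0$, is at most $\exp\big(N(e\eps)^d\big)$.

Next let $\eps^2/(2K)<\omega\le\eta$. Digit $1$ uses at least $K/2$ slots, none of which is used by digit $2$. Under independent flips, $u_a$ is locking with probability at least $(1-e^{-\eps^2/2})/4$. Thus $\E\prod_a\beta_a\le(nK+1)e^{-c_1n}$, with $c_1>0$ depending only on $\eps$. These $v$ have weight at most $2\eta N$. We choose $\eta$ so small that there are at most $e^{c_1n}$ of them.

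Finally let $\eta<\omega\le1/2$ and put $q=1-2\omega$. Under independent flips, the Fourier expansion on $\F^k$ gives
\[
 \E\rho_a=1+\sum_{\alpha\ne0}\frac{\hat w_a(\alpha)^2}{\bar w_a^2}\,q^{j(\alpha)},
\]
where $j(\alpha)$ is the number of slots in the parity $\alpha\cdot z$. This number is even and at least $2$. It is at least $\ell$ when $\alpha$ involves only the first $s$ digits. By (iii), the other $\alpha$ have total mass $\sum\hat w_a(\alpha)^2\le A^m2^{-s}$. For $s$ and $\ell$ large enough,
\[
 \E\rho_a\le1+\frac{q^2}{q_0^2}\Big[(1-2\eta)^{\ell-2}+A^m2^{-s}\Big]\le e^{q^2/8}.
\]
For uniform $v$, $q$ is a weighted sum of independent signs whose squared weights sum to at most $2/N$. Hence $\E_ve^{\lambda q}\le e^{\lambda^2/N}$ for all $\lambda$. Integrating over a Gaussian $\lambda$ of variance $n/4$ gives $\E_ve^{nq^2/8}\le\sqrt2$.

Use the first bound of (\ref{eq:pair}) in the first two ranges and the second bound in the third. Then
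\begin{equation}
 \E Z^2\le O(nK)\Big[2^Np_0\exp\big(N(e\eps)^d\big)+(2^Np_0)^2\Big].
\end{equation}
By (\ref{eq:eps}) and the choice of $N$, the second term dominates when $K$ is large and $n\to\infty$. With (\ref{eq:first}) this gives $\Pr(Z>0)\ge n^{-O(1)}$.

The minimum of $T$ over $y$ changes by at most $2m$ when one shift is changed or two slots are exchanged. By Azuma's inequality, it deviates from its mean by more than $n^{2/3}$ with probability smaller than any power of $1/n$. Its mean is therefore at most $nmD+o(n)$. The estimate is uniform over the source words considered, and the remaining words have probability $o(1)$. So some decoder in the ensemble has distortion at most $D+o(1)$. Its rate tends to $(\Psi+e^{-\Lambda K})/m$, and (\ref{eq:psi}) proves Theorem~\ref{th:gap}(b). \qed

\section{Finite-size corrections}

The coder of Section~III treats a typical word and leaves $o(M)$ errors. To prove (\ref{eq:finite}) we keep its table, with $D=0$, and produce the digits differently. Write $z_a=(h_a,u_a)$, where $h_a$ consists of the first $s$ digits and $s$ is a large constant. The low digits $u_a$ will cost $k+O(\log k)$ probes. The high digits $h_a$ will be hash values that cost $O(1)$ probes.

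All constants in this section depend only on $P$. We may assume that $M$ is large and $K\le\log M$, since the other cases are absorbed by the term $C\log M$. The last $M\bmod m$ letters are stored explicitly. Call a word \emph{admissible} if it has probability at least $2^{-MH(P)}$.

\emph{Choice of the table.} As $\zeta$ varies, at most $A^m$ different tables occur. For uniform $\zeta$ the mean of $\tilde Q$ is $P^m$, so (i) gives $\E_\zeta\log\tilde Q(x)\ge\log P^m(x)-O(4^{-k})$. Each admissible word therefore has a table for which
\begin{equation}
 \prod_a\tilde Q(x_a)\ge2^{-MH(P)-C_04^{-k}M}.
 \label{eq:table}
\end{equation}
If $P$ is dyadic and $k$ is large, we can take $C_0=0$.

Let $p_a(u)$ be the fraction of $h\in\F^s$ with $g(h,u)=x_a$. It is one of the two multiples of $2^{-s}$ that surround $P^m(x_a)$, and its mean over $u$ is $\tilde Q(x_a)$. For $s$ large, $q_0\le p_a\le1/2$. The function $\xi_a=p_a/\tilde Q(x_a)-1$ has mean zero and satisfies $|\xi_a|\le2^{-s}/q_0$.

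\emph{The low digits.} Take a generator matrix of a shortened extended Hamming code, with dimension $k-s$, length $k'=k+O(\log k)$ and distance at least $4$. Block $a$ reads $k'$ positions, chosen independently and uniformly among $y_1,\ldots,y_n$. It applies this matrix and adds a shift to obtain $u_a$. We claim that there are fixed positions and a list of $O(k^5)$ choices of the shifts such that, for each word and each table, one choice gives
\begin{equation}
 \E_y\prod_a\big(1+\xi_a(u_a)\big)\ge\tfrac12 .
 \label{eq:low}
\end{equation}

Call a family $(\alpha_a)$ of vectors in $\F^{k-s}$ a \emph{relation} if $\sum_a\alpha_a\cdot u_a$ does not depend on $y$. Its size $j$ is the number of nonzero $\alpha_a$. A family of size $j$ involves $F\ge4j$ slots. It is a relation with probability $\E q^F\le(F/2n)^{F/2}$, where $q$ is the mean of $n$ independent signs. For $1\le j\le n/k'^5$, a relation of size $j$ exists with probability at most
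\[
 \binom nj\sum_{F\ge4j}\binom{k'j}{F}\Big(\frac F{2n}\Big)^{F/2}
 \le\Big(\frac{en}j\Big)^j\sum_{F\ge4j}\big(k'\sqrt{j/n}\big)^F\le2\Big(\frac e{k'}\Big)^j .
\]
For large $k$ these probabilities sum to less than $1/2$.

Let $\lambda(\alpha)$ be the sum of $\hat\xi(\alpha)^2$ over the at most $A^{2m}$ possible functions $\xi$. Choose $s$ so that $\sum_\alpha\lambda(\alpha)\le10^{-3}$. Let $V_j$ be the sum of $\prod_{a:\alpha_a\ne0}\lambda(\alpha_a)$ over the relations of size $j$. Since $\E q^F\le\E q^{4j}$,
\[
 \E V_j\le\binom nj10^{-3j}\Big(\frac{2j}n\Big)^{2j}\le\Big(\frac{4e}{1000}\Big)^j .
\]
By Markov's inequality we can fix positions for which $\sum_{j\ge1}2^jV_j\le1/8$ and no nonzero relation has size at most $n/k'^5$.

For uniform shifts, the left side of (\ref{eq:low}) has mean $1$. By Parseval's identity its variance is at most $\sum_{j\ge1}V_j\le2^{-n/k'^5}/8$. So (\ref{eq:low}) fails with probability at most $2^{-n/k'^5}$. There are $2^{O(n)}$ words and tables, and the claim follows by taking $O(k'^5)$ independent choices.

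\emph{Two tools.} The first is a standard expander matrix~\cite{SS}. Here $|y|$ is the Hamming weight.

\begin{lemma}\label{lem:exp}
For each $\gamma>0$ there are $d,\eta>0$ such that, for large $N$ and $\gamma N\le r\le N$, some $r\times N$ matrix $\mathsf H$ over $\F$ has the following properties. Its rows have weight at most $d$ and its columns have weight at most $9$. Its last $r$ columns are linearly independent. Finally, $|\mathsf Hy|>|y|$ whenever $0<|y|\le\eta N$.
\end{lemma}

\begin{proof}
Join each column to $8$ independently chosen rows out of $\lfloor r/2\rfloor$. The probability that some $j$ columns meet at most $5j$ rows is at most
\[
 \binom Nj\binom{8j}{3j}\Big(\frac{8j}{\lfloor r/2\rfloor}\Big)^{3j}\le\Big(\frac{C_\gamma j}N\Big)^{2j}.
\]
For small $\eta$ the sum over $1\le j\le\eta N$ is below $1$. We may thus assume that any $j\le\eta N$ columns meet more than $5j$ rows, and hence meet more than $2j$ rows exactly once. This last property survives when each row is split into pieces of at most $\lceil16/\gamma\rceil$ edges. There are then at most $r$ rows, and we pad with zero rows.

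Now add a diagonal matrix with entries $t_1,\ldots,t_r$ to the last $r$ columns. Their determinant is a multilinear polynomial containing the monomial $t_1\cdots t_r$, so it is nonzero for some $t\in\F^r$. This addition changes $|\mathsf Hy|$ by at most $|y|$.
\end{proof}

The second tool adapts the linear-size hash functions of~\cite{IKOS}. The hash value is written over other data, which remain locally readable. This use of occupied memory is related to catalytic computation~\cite{BCKLS} and to the augmented retrieval of~\cite{HLYZZ}.

\begin{lemma}\label{lem:hash}
For all $\eta,\gamma\in(0,1)$ there is an integer $d$ such that, for large $\ell$ and $1\le\ell'\le\ell/\gamma$, there is a map
\[
 \Phi:\F^{2\ell}\times\F^{\ell'}\times\F^{d\ell}\to\F^{2\ell}
\]
with the following properties. Call the first $\ell$ bits of $\Phi(\pi,v,\kappa)$ its \emph{hash value}, and $\kappa$ its \emph{key}.

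(a) Each bit of $\pi$ is a function of at most $d$ bits, at fixed positions, of $\Phi(\pi,v,\kappa)$, $v$ and $\kappa$.

(b) Fix $(\pi,v,o)$ and $(\pi',v',o')$, and let $\kappa$ be uniform. The hash values of $\Phi(\pi,v,\kappa+o)$ and $\Phi(\pi',v',\kappa+o')$ are uniform. They are independent if $|v+v'|\ge\eta\ell'$.
\end{lemma}

\begin{proof}
Take an $\ell\times2\ell$ matrix $\mathsf H$ from Lemma~\ref{lem:exp}. The nonzero vectors in its kernel have weight greater than $\eta_0\ell$, for an absolute constant $\eta_0>0$. Let $\mathsf B^{\mathsf T}$ be the matrix with upper half $(I\ \ 0)$ and lower half $\mathsf H$. Then $\mathsf B$ is invertible and its rows have weight at most $10$.

Choose sets $S_1,\ldots,S_{2\ell}$ of at most $d_1$ positions of $v$, such that any set of at least $\eta\ell'$ positions misses at most $\eta_0\ell$ of them. A random choice fails with probability at most $2^{\ell'+2\ell}(1-\eta)^{d_1\eta_0\ell}$, which is below $1$ for a large constant $d_1$.

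The key specifies a vector $c_\kappa\in\F^{2\ell}$ and the entries of a matrix $\mathsf S_\kappa$ whose $j$-th row is supported on $S_j$. Any further key bits are ignored. Define
\[
 \Phi(\pi,v,\kappa)=\mathsf B^{-1}(\pi+\mathsf S_\kappa v+c_\kappa).
\]
Property (a) holds with $d=2d_1+11$.

For (b), the offsets $o,o'$ only add constant vectors. Up to a constant, any nonzero linear form in the difference of the two hash values equals $\alpha\cdot\mathsf S_\kappa(v+v')$ for some nonzero $\alpha\in\ker\mathsf H$. If $|v+v'|\ge\eta\ell'$, some $j$ in the support of $\alpha$ has $S_j$ meeting the support of $v+v'$. The form is then unbiased, so the difference is uniform. The vector $c_\kappa$ makes each hash value uniform and independent of the difference.
\end{proof}

\emph{Locked blocks.} Let $b_*$ be a large constant, and start from a word $y$ of
\[
 N_0=\big\lceil MH(P)+C_04^{-k}M\big\rceil+b_*+1
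\]
bits. For large $n$ and $k$ we have $3n\le N_0\le\nu n$. Put $n_1=\lfloor n/s\rfloor$, and take an $n_1\times N_0$ matrix $\mathsf H$ with its constant $\eta$ from Lemma~\ref{lem:exp}.

For $a\le n_1$, the first digit of $h_a$ is $(\mathsf Hy)_a$. Its other $s-1$ digits are single coordinates of $y$. These coordinates are all distinct, and they avoid the first $n$ and the last $n_1$ positions. For uniform $y$, the $h_a$ with $a\le n_1$ are then jointly uniform and independent of all the low digits.

Fix an admissible word, with a table and shifts satisfying (\ref{eq:table}) and (\ref{eq:low}). Call $y$ a \emph{candidate} if it reproduces the blocks treated so far, and give it the weight
\[
 w(y)=2^{-b_*}\prod_{a\text{ untreated}}p_a(u_a).
\]
After the first $n_1$ blocks, the total weight of the candidates is
\begin{equation}
 2^{N_0-b_*}\,\E_y\prod_{a=1}^np_a(u_a)\ge1 .
 \label{eq:start}
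\end{equation}
Two distinct candidates differ in more than $\eta N_0$ positions. Otherwise Lemma~\ref{lem:exp} would give a block $a\le n_1$ at which their $h_a$ differ in the first digit alone, contrary to (ii).

\emph{Bulk stages.} Put $\ell=\lfloor\min(\eta N_0/4,n_1/2)\rfloor$. Call the last $2\ell$ positions of $y$ the \emph{register}. Let $v$ be the rest of $y$, which will never be modified. Distinct candidates differ in at least $\eta N_0/2$ positions of $v$.

A bulk stage replaces the content $\pi$ of the register by $\Phi(\pi,v,\kappa)$, with a fresh key. Its hash value supplies $h_a$ for up to $\lfloor\ell/s\rfloor$ further blocks. Since $\ell=\Omega(n)$, a bounded number of these stages treats all blocks except those reserved for the final stages.

\emph{Final stages.} Let $d$ be the constant of Lemma~\ref{lem:hash} for the parameters $(1/4,1/2)$, and let $C_1\ge s$ be a large integer, chosen before $b_*$. For $0\le j\le J$ put
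\[
 b_j=2^{J-j}b_*,\qquad \ell_j=C_1b_j ,
\]
where $J$ is the largest integer with $(4+3d)\ell_0\le2\ell$. Then $\ell_0=\Omega(n)$ and $J\le\log n$. From the register, as left by the bulk stages, cut disjoint pieces $\pi_j$ of length $2\ell_j$ for $0\le j\le J$, and $\pi_j'$ of length $3d\ell_j$ for $2\le j\le J$.

Stage $j$ replaces $\pi_j$ by $\Phi(\pi_j,v_j,\kappa_j)$. Here $v_0=v$, and $v_{j+1}$ is the hash value of stage $j$. The first $sb_j$ bits of this hash value supply $h_a$ for $b_j$ blocks.

The bulk keys and $\kappa_0$ are built into the decoder. So is a string $E_1$ of length $3d\ell_1$. The later stages are short, so the encoder needs many choices for their keys. For each $j\ge2$ it stores one extra bit $\sigma_j$ and replaces $\pi_j'$ by
\[
 E_j=\pi_j'+\big[\text{the $3d\ell_j$ bits of $E_{j-1}$ that follow its first $(2+\sigma_j)d\ell_j$ bits}\big].
\]
For $j\ge1$, the key $\kappa_j$ is the first third of $E_j$.

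Each bit of each $\pi_j$ and $\pi_j'$ can be recovered from $O(1)$ stored bits at fixed positions, because all the $v_j$ and $E_j$ are stored or built in. Undoing the bounded number of bulk stages, the same holds for every earlier content of the register. Hence every $h_a$ costs $O(1)$ probes.

\emph{One stage.} Draw all built-in keys and $E_1$ uniformly, and fix $\sigma$. Then $E_j$ is the restriction of $E_1$ to a \emph{window} of length $3d\ell_j$ determined by $\sigma_2,\ldots,\sigma_j$, plus an offset. The offset depends on the candidate but not on $E_1$. Each window lies to the right of the first third of the previous one. Every stage therefore uses fresh uniform bits, up to the offsets allowed in Lemma~\ref{lem:hash}(b).

Before each stage, discard candidates in a fixed order until the total weight is at most $2$. Each weight is at most $1$, so discarding never takes the total below $1$. Call stage $j$ \emph{bad} if the total weight drops by more than $2^{-b_j/4}$, or if two candidates receive hash values at distance less than $\ell_j/4$. For a bulk stage use only the first condition, with $j=0$. After a bad stage discard all candidates. With these conventions, the hash values of the current candidates are always pairwise independent.

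A stage preserves the total weight in expectation. After stage $j$ each weight is at most $2^{-b_j}$, so the variance of the total is at most $2^{1-b_j}$. The same holds for a bulk stage with $j=0$. Before stage $j$ each weight is at least $q_0^{2b_j}$, so there are at most $2q_0^{-2b_j}$ candidates. By the inequalities of Chebyshev and Hoeffding,
\begin{equation}
 \Pr(\text{bad}\,|\,\text{earlier key bits})\le2^{1-b_j/2}+2q_0^{-4b_j}e^{-\ell_j/8}\le e^{-b_j/4},
 \label{eq:bad}
\end{equation}
for $C_1$ and then $b_*$ large enough. For large $b_*$ and $n$, the permitted losses sum to less than $1/2$. By (\ref{eq:start}), if no stage is bad then some candidate reproduces the whole word.

\emph{All words.} The sequences $(\sigma_2,\ldots,\sigma_j)$, for $1\le j\le J$, form a binary tree with fewer than $2^J$ nodes. Each node has a window and a stage. The last thirds of the windows of two children are the two halves of the last third of their parent's window.

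Suppose that every branch contains a bad node. The windows of the bad nodes then cover the last third of $E_1$. Selecting windows greedily by decreasing length, we find disjoint ones that make up at least one ninth of $E_1$. So there is a set of bad nodes with disjoint windows whose values of $b_j$ sum to at least $b_1/9$.

For a fixed set of this kind, expose $E_1$ from left to right. Whether a node is bad is decided by the end of the first third of its window, and the keys of its ancestors precede the window. By (\ref{eq:bad}), all nodes of the set are bad with probability at most $e^{-b_1/36}$. There are at most $2^{2^J}=2^{2b_1/b_*}$ sets of nodes. For $b_*$ large, the probability that every branch contains a bad node is thus at most $e^{-b_1/72}$.

Including the bulk stages and stage $0$, a given admissible word fails with probability at most $e^{-cn}$. Since there are $2^{O(n)}$ words, a list of $O(1)$ independent draws of the keys and of $E_1$ serves all of them. The probed positions do not depend on the draw.

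The memory holds the $N_0$ transformed bits, the bits $\sigma_j$, and $O(\log k)$ bits that select the table, the shifts and the draw. Each letter reads these selection bits, the $k'$ bits that give $u_a$, and the $O(1)$ bits that give $h_a$. We can therefore take $k=K-O(\log K)$, and (\ref{eq:finite}) follows. For dyadic $P$ we have $C_0=0$, which removes its middle term. \qed

\section{Conclusions}

Exponential convergence to the Shannon bound survives a bias in the source, at least at small distortion, but the optimal exponent changes. It is generically $\ln4$: a gate with $K$ inputs misses the optimal output law by about $2^{-K}$, and the rate pays the square of this error. No choice of graph or gates reduces this cost by more than a factor of order $K$, and parity checks followed by a table attain it.

Several questions remain open. Our lower bound does not cover decoders whose probes depend on the bits already read. At larger distortion the overlap between neighbouring codewords competes with rounding, and there we have only Theorem~\ref{th:gap}(a). Finally, our decoders are obtained by probabilistic arguments, and we have not given a fast encoder for them.

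\begin{thebibliography}{99}

\bibitem{CM} S.~Ciliberti and M.~M\'ezard, \emph{The theoretical capacity of the Parity Source Coder}, arXiv:cond-mat/0506652.

\bibitem{Berger} T.~Berger, \emph{Rate Distortion Theory} (Prentice-Hall, 1971).

\bibitem{MW} E.~Martinian and M.~J.~Wainwright, \emph{Analysis of LDGM and compound codes for lossy compression and binning}, arXiv:cs/0602046.

\bibitem{DWR} A.~G.~Dimakis, M.~J.~Wainwright and K.~Ramchandran, \emph{Lower bounds on the rate-distortion function of LDGM codes}, arXiv:0808.2073.

\bibitem{KU} S.~Kudekar and R.~Urbanke, \emph{Lower bounds on the rate-distortion function of individual LDGM codes}, arXiv:0804.1697.

\bibitem{MHMP} A.~Makhdoumi, S.-L.~Huang, M.~M\'edard and Y.~Polyanskiy, \emph{On locally decodable source coding}, arXiv:1308.5239.

\bibitem{MCW} A.~Mazumdar, V.~Chandar and G.~W.~Wornell, \emph{Local recovery in data compression for general sources}, Proc.\ ISIT (2015).

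\bibitem{Viola} E.~Viola, \emph{Bit-probe lower bounds for succinct data structures}, SIAM J.\ Comput.\ \textbf{41} (2012).

\bibitem{Pat} M.~P\u{a}tra\c{s}cu, \emph{Succincter}, Proc.\ FOCS (2008).

\bibitem{DPT} Y.~Dodis, M.~P\u{a}tra\c{s}cu and M.~Thorup, \emph{Changing base without losing space}, Proc.\ STOC (2010).

\bibitem{Viola2} E.~Viola, \emph{The complexity of distributions}, SIAM J.\ Comput.\ \textbf{41} (2012).

\bibitem{KOW} D.~M.~Kane, A.~Ostuni and K.~Wu, \emph{Locality bounds for sampling Hamming slices}, arXiv:2402.14278.

\bibitem{Gallager} R.~G.~Gallager, \emph{Information Theory and Reliable Communication} (Wiley, 1968).

\bibitem{GV} A.~Gupta and S.~Verd\'u, \emph{Nonlinear sparse-graph codes for lossy compression}, IEEE Trans.\ Inf.\ Theory \textbf{55} (2009).

\bibitem{ZM} L.~Zdeborov\'a and M.~M\'ezard, \emph{Locked constraint satisfaction problems}, Phys.\ Rev.\ Lett.\ \textbf{101}, 078702 (2008).

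\bibitem{SS} M.~Sipser and D.~A.~Spielman, \emph{Expander codes}, IEEE Trans.\ Inf.\ Theory \textbf{42} (1996).

\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky and A.~Sahai, \emph{Cryptography with constant computational overhead}, Proc.\ STOC (2008).

\bibitem{BCKLS} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff and F.~Speelman, \emph{Computing with a full memory: catalytic space}, Proc.\ STOC (2014).

\bibitem{HLYZZ} Y.~Hu, J.~Liang, H.~Yu, J.~Zhang and R.~Zhou, \emph{Optimal static dictionary with worst-case constant query time}, arXiv:2412.10655.

\end{thebibliography}

\end{document}
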